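# Global Convergence of Least Squares Learning without a Projection Facility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares learning in linear economies with forecast feedback, when the regressors include lagged endogenous variables. Beyond the scalar first-order case, the known almost sure convergence theorems need a projection facility, which holds beliefs near the equilibrium that the agents are supposed to discover. We prove three facts. (i) The facility cannot simply be dropped: with two variables, a unique stationary equilibrium and arbitrarily weak feedback, least squares learning explodes with positive probability. (ii) It can be replaced by a rule that uses no information about the economy and alters least squares at finitely many dates. Under this rule, beliefs converge almost surely from any starting point whenever the equilibrium is stationary and E-stable. (iii) With unit roots, down-weighting finitely many observations suffices when the eigenvalues of the feedback matrix have real parts below $1/2$, and this threshold cannot be raised.

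The convergence proofs rest on a decomposition of the covariates matrix that Jedra and Proutiere introduced for linear quadratic control. We extend it to samples from which observations are removed with hindsight. This shows that the shocks keep the regressors excited before beliefs are known to settle.

## 1 Introduction

A standard justification of rational expectations is that agents can learn them by running regressions. In the basic model, the outcome $y_t=Ax_t+Cy_t^e+\eta_t$ depends on observed variables $x_t$, on a shock $\eta_t$, and on the agents' forecast $y_t^e=\Phi_{t-1}x_t$. The belief $\Phi_{t-1}$ is the least squares coefficient of past outcomes on past regressors. Expectations are rational when the belief equals $\Phi_\star=(I-C)^{-1}A$. Write $\Lambda(C)$ for the largest real part of an eigenvalue of $C$. The equilibrium is called *E-stable* if $\Lambda(C)<1$. For stationary exogenous regressors, this condition yields almost sure convergence [BS86, EH01].

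Most macroeconomic models have lags of $y_t$ among the regressors. Beliefs then determine the dynamics of the data, and wrong beliefs can make these dynamics explosive. Marcet and Sargent [MS89] obtain convergence by adding a *projection facility*, which returns beliefs to a suitable set around $\Phi_\star$ whenever they leave it. Grandmont and Laroque objected that this presupposes knowledge of the equilibrium [GL91, Gra98]. Without the facility, the general theory gives only local results [EH98]. To our knowledge, two questions have remained open. Does least squares converge globally when the equilibrium is unique and the feedback is weak? If not, can it be repaired without knowing where the equilibrium is?

**Contributions.** We answer no to the first question and yes to the second. The repair, Safeguarded Least Squares (SLS), has no parameter that depends on the economy.

* (i) Plain least squares explodes with positive probability in a bivariate autoregression, even when $\|C\|$ is arbitrarily small (Theorem 3).
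* (ii) For every stationary E-stable equilibrium, SLS converges almost surely from every initial belief. After a finite time, its updates are those of plain least squares (Theorem 1).
* (iii) The same holds for equilibria with unit roots of any multiplicity when $\Lambda(C)<1/2$, and the cumulative squared expectation error is then $O(\log t)$ (Theorem 2). Whenever $\Lambda(C)>1/2$, convergence fails for some unit root regressors (Theorem 4).

## 2 Related Work

Convergence results for least squares learning follow two approaches.

The first compares the recursion with a differential equation. It covers a broad family of models, including forward-looking ones. With lagged endogenous variables, it gives almost sure convergence under a projection facility [MS89], and otherwise convergence with positive probability from nearby beliefs [EH98]. See [EH01] for a full account.

The second works directly on the least squares formulas. It gives global results for exogenous regressors [BS86, FGP86], including trending and integrated ones [Zen95]. For autoregressive models, Zenner treats least squares in the scalar first-order case [Zen96]. For higher orders he proves global convergence of a stochastic gradient rule, for a stable equilibrium and limited feedback [Zen94]. Theorems 1 and 2 allow any number of variables and lags.

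The instability examples of [GL91, Gra98] rely on forecasts that compound an estimated growth rate. In Theorem 3, the map $\Phi\mapsto A+C\Phi$ from perceived to actual dynamics is a global contraction.

Our main tool comes from adaptive control. Jedra and Proutiere [JP21] bound a covariates matrix from below by the contribution of the noise, minus a self-normalized term that is only logarithmic in the size of the state. We use this decomposition (Lemma 1), and also their order of argument: crude growth bound, excitation, end of the safeguard, refined rates.

Several other ingredients have known origins. The quadratic energy of Appendix A and its link with the constant $1/2$ are classical [Lju77, LW82]. The trace argument of Appendix B is from [GC91]. Weighted least squares is a familiar stabilizing device [Ber95], and leverage-based weights appear in [HZZG22]. Without forecast feedback, the leverages of a non-explosive autoregression are known to vanish [LW83]; see [GLS+20] for related Cayley–Hamilton arguments.

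## 3 Preliminaries and Assumptions

**The economy.** For $t\ge1$, the outcome $y_t\in\mathbb R^m$ and the regressors $x_t\in\mathbb R^d$ obey
$$
y_t=Ax_t+Cy_t^e+\eta_t,\qquad y_t^e=\Phi_{t-1}x_t,\qquad x_{t+1}=Fx_t+Gy_t+\zeta_t. \tag{1}
$$
Thus $x_t$ may stack lags of $y_t$ and exogenous autoregressive variables. The initial values $x_1$ and $\Phi_0$ are arbitrary and deterministic. Let $\mathcal F_t=\sigma(\eta_s,\zeta_s:s\le t)$, so that $x_t$ is $\mathcal F_{t-1}$-measurable.

One coordinate of $x_t$ may be an intercept. In that case it starts at $1$, the corresponding row of $F$ is that of the identity, and those of $G$ and $\zeta_t$ vanish. Let $\Pi$ be the projector on the other coordinates, with $\Pi=I$ if there is no intercept.

**Deviation from equilibrium.** Put $\Delta_t=\Phi_t-\Phi_\star$, $e_t=\Delta_{t-1}x_t$, $F_\star=F+G\Phi_\star$ and $\xi_t=G\eta_t+\zeta_t$. Then
$$
y_t=\Phi_\star x_t+Ce_t+\eta_t,\qquad x_{t+1}=F_\star x_t+GCe_t+\xi_t. \tag{2}
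$$
The agents' expectation error is $y_t^e-\mathbb E[y_t|\mathcal F_{t-1}]=(I-C)e_t$. The range of $\Pi$ is invariant under $F_\star$ and contains $GCe_t$ and $\xi_t$. Let $\rho_\star$ be the spectral radius of $\Pi F_\star\Pi$. The equilibrium is *stationary* if $\rho_\star<1$.

**Assumptions.** The following hold throughout.

* (A1) The pairs $(\eta_t,\zeta_t)$ are i.i.d., centered and sub-Gaussian.
* (A2) The matrix $I-C$ is invertible and $\rho_\star\le1$.
* (A3) $\Gamma:=\sum_{j=0}^{d-1}F_\star^j\,\mathbb E[\xi_1\xi_1^\top](F_\star^j)^\top\succeq c\,\Pi$ for some $c>0$.

Assumption (A3) excludes collinear regressors in equilibrium. It holds for every vector autoregression with a nonsingular shock covariance. By (A2), $\|F_\star^k\|=O(k^{d-1})$.

We consider two scenarios.

* *Scenario I:* $\rho_\star<1$ and $\Lambda(C)<1$.
* *Scenario II:* $\rho_\star\le1$ and $\Lambda(C)<1/2$.

Unless stated otherwise, bounds written with $O(\cdot)$ or $o(\cdot)$ hold almost surely, with constants that may be random.

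## 4 The SLS Algorithm

Algorithm 1 is recursive least squares (RLS) with a weight $\omega_t$ and a gain $g_t$. Plain RLS is the case $\omega_t=g_t=1$. We set
$$
\kappa_t=\frac1{\log(t+2)},\qquad \gamma_j=\frac2j(1+\kappa_j).
$$

**Leverage cap.** An observation whose leverage $\ell_t$ exceeds $\kappa_t$ is down-weighted, and we call its date *capped*. This prevents a few recent observations from determining the belief.

**Gain switch.** In a stationary economy, the covariates matrix grows by a factor close to $1+2/j$ between dates $j^2$ and $(j+1)^2$. In Scenario I, faster growth triggers a larger gain for the rest of that block.

---

**Algorithm 1: Safeguarded Least Squares (SLS)**

**Input:** any belief $\Phi_0$ and any matrix $V_0\succ0$.

For $t\ge1$:

1. Forecast $y_t^e=\Phi_{t-1}x_t$ and observe $y_t$.
2. Set $\ell_t=x_t^\top V_{t-1}^{-1}x_t$, $\ \omega_t=\min(1,\kappa_t/\ell_t)$ and $V_t=V_{t-1}+\omega_tx_tx_t^\top$.
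3. *Scenario I:* set $g_t=\kappa_t^{-1/2}$ if $j^2<t\le(j+1)^2$ with $j\ge1$ and $V_t\not\preceq(1+\gamma_j)V_{j^2}$. Otherwise set $g_t=1$.
   *Scenario II:* set $g_t=1$.
4. Set $\Phi_t=\Phi_{t-1}+g_t\omega_t(y_t-y_t^e)x_t^\top V_t^{-1}$.

---

Beliefs are never projected or reset. The quantities $\omega_t$, $g_t$ and $V_t$ are $\mathcal F_{t-1}$-measurable. When $g_t=1$, the update reads
$$
\Phi_tV_t=\Phi_{t-1}V_{t-1}+\omega_ty_tx_t^\top. \tag{3}
$$

## 5 Convergence Guarantees

### 5.1 Global convergence

**Theorem 1 (Scenario I).** *There is a deterministic $\beta>0$ such that, under SLS and for all $x_1,\Phi_0,V_0$, almost surely:*

* *(i) $\omega_t=g_t=1$ for all large $t$;*
* *(ii) $\|\Phi_t-\Phi_\star\|^2=O(t^{-\beta})$.*

**Theorem 2 (Scenario II).** *Under SLS and for all $x_1,\Phi_0,V_0$, almost surely:*

* *(i) $\omega_t=1$ for all large $t$;*
* *(ii) $\Phi_t\to\Phi_\star$ and $\|(\Phi_t-\Phi_\star)\Pi\|^2=O(\log(t)/t)$;*
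* *(iii) $e_t\to0$ and $\sum_{s\le t}\|e_s\|^2=O(\log t)$.*

Neither theorem assumes that the initial belief, or any belief known to the agents, makes the economy stable.

### 5.2 Two counterexamples

The next theorem shows that some safeguard is necessary.

**Theorem 3 (Plain least squares can explode).** *There is $\varepsilon_0\in(0,1/2)$ with the following property. Let $C$ be an invertible $2\times2$ matrix with spectral radius at most $\varepsilon_0$ that is not a multiple of $I$. Let $0<|\phi|\le1/2$, and consider*
$$
y_t=\phi\,y_{t-1}+Cy_t^e+\eta_t,\qquad x_t=y_{t-1},\qquad \eta_t\sim\mathcal N(0,I_2).
$$
*Under plain RLS and for all $y_0,\Phi_0,V_0$, with positive probability,*
$$
\liminf_{t\to\infty}\|\Phi_t\|/t>0\qquad\text{and}\qquad\log\|y_t\|\sim t\log t.
$$

This economy belongs to both scenarios. For diagonal $C$, it consists of two unrelated markets with small unequal feedback coefficients, which the agents forecast with one vector autoregression. The proof gives no useful lower bound on the probability of explosion, which may be very small.

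The last theorem shows that the constant $1/2$ in Scenario II is sharp.

**Theorem 4 (Unit roots and strong feedback).** *Suppose that $I-C$ is invertible and $\Lambda(C)>1/2$. Let the regressors be*
$$
x_{t,0}=1,\qquad x_{t+1,j}=x_{t,j}+x_{t,j-1}+\zeta_{t,j}\quad(1\le j<d),
$$
*where the $\zeta_{t,j}$ and the coordinates of $\eta_t$ are independent standard Gaussians. For all large $d$, under plain RLS and under SLS with $g_t\equiv1$, both $\Phi_t$ and $t^{-1}\sum_{s\le t}\|e_s\|$ are almost surely unbounded. If $m=1$ and $3/4<C<1$, one can take $d=2$.*

For $d=2$, the regressors are an intercept and a random walk with drift.

### 5.3 Sketch of the convergence analysis

Let $N_t$ be the number of capped dates up to $t$, and define
$$
Q_t=\operatorname{tr}(\Delta_tV_t\Delta_t^\top),\qquad a_t=\omega_t\|e_t\|^2,\qquad \mathcal E_t=Q_t+\sum_{s\le t}a_s,\qquad L_t=1+\log\frac{\det V_t}{\det V_0}.
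$$

**Step 1. Energy and crude growth.** The safeguards allow us to bound the energy $\mathcal E_t$ in terms of $L_t$ (Appendix A). Inserting this bound in (2) gives a deterministic $\beta\in(0,1/5]$ such that (Appendix B)
$$
\mathcal E_t+N_t+\log\Big(1+\max_{s\le t}\|x_s\|\Big)=O(t^{1-\beta}). \tag{4}
$$

**Step 2. Excitation.** The bound (4) allows almost exponential growth, so no ergodic theorem applies. It nevertheless implies that $V_t$ grows at least linearly on the range of $\Pi$ (Section 6).

**Step 3. End of the interventions.** By (4), there are long runs of uncapped dates. By Step 2, the date following such a run has small leverage, so the run never ends. The rates and the end of gain switching follow (Appendix C).

## 6 Spectrum of the Weighted Covariates Matrix

The weight $\omega_t$ depends on the shocks that excite $x_t$, so the uncapped observations are selected with hindsight. We therefore need a lower bound that holds for all large subsamples at once.

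### 6.1 A decomposition that survives deletions

**Lemma 1 ([JP21]).** *For finitely many vectors $z_i,w_i$ and $\lambda>0$, let $Z=\lambda I+\sum_iz_iz_i^\top$ and $S=\sum_iz_iw_i^\top$. Then*
$$
\sum_i(z_i+w_i)(z_i+w_i)^\top\succeq\sum_iw_iw_i^\top-S^\top Z^{-1}S-\lambda I.
$$

*Proof.* The difference between the two sides is $(Z+S)^\top Z^{-1}(Z+S)$. ∎

**Proposition 1.** *Let $(\mathcal G_i)$ be a filtration and let $z_i\in\mathbb R^d$ be $\mathcal G_{i-1}$-measurable. Let $w_i$ be i.i.d., centered and sub-Gaussian with covariance $\Gamma$, with $w_i$ being $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Fix $\lambda>0$ and $b\in(0,1)$. Almost surely on the event $\{\log(1+\max_{i\le n}\|z_i\|)=o(n)\}$, for all large $n$,*
$$
\sum_{i\in J}(z_i+w_i)(z_i+w_i)^\top\succeq\frac n2\Gamma-\lambda I
$$
*for every $J\subseteq\{1,\dots,n\}$ that omits at most $n^{1-b}$ indices.*

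*Proof.* Let $Z_J$ and $S_J$ be the matrices of Lemma 1 for the indices in $J$. There are at most $(n+1)^{n^{1-b}}$ admissible sets $J$. For each fixed $J$, apply (F2) of Appendix F to the vectors $z_i1_{\{i\in J\}}$ and to each coordinate of $w_i$, with $r=(n^{1-b}+2)\log(n+1)$. The total failure probability is at most $d(n+1)^{-2}$. By the Borel–Cantelli lemma, on the stated event,
$$
\max_J\operatorname{tr}(S_J^\top Z_J^{-1}S_J)=O\Big(\log\big(1+\max_{i\le n}\|z_i\|\big)+n^{1-b}\log n\Big)=o(n).
$$
Next, $\max_{i\le n}\|w_i\|^2=O(\log n)$. With the strong law, this gives $\sum_{i\in J}w_iw_i^\top=n\Gamma+o(n)$ uniformly in $J$. Both error matrices are symmetric and vanish on $\ker\Gamma$, since $w_i$ lies in the range of $\Gamma$. Lemma 1 completes the proof. ∎

### 6.2 Application to SLS

**Proposition 2.** *In both scenarios, there is $c>0$ such that almost surely $V_t\succeq ct\,\Pi$ for all large $t$.*

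*Proof.* Iterating (2) over $d$ dates gives $x_{id+1}=z_i+w_i+r_i$, where
$$
z_i=F_\star^dx_{(i-1)d+1},\qquad w_i=\sum_{j<d}F_\star^j\xi_{id-j},\qquad r_i=\sum_{j<d}F_\star^jGCe_{id-j}.
$$
Take $\mathcal G_i=\mathcal F_{id}$ and $n=\lfloor(t-1)/d\rfloor$. Let $J$ be the set of $i\le n$ such that no date in $[(i-1)d+1,\,id+1]$ is capped. This set omits at most $2N_t$ indices. By (4), Proposition 1 applies with $b=\beta/2$ and $\lambda=\lambda_{\min}(V_0)$.

Each $r_i$ lies in the range of $\Pi$, and $\sum_{i\in J}\|r_i\|^2=O(\mathcal E_t)=o(t)$. Since $(v+r)(v+r)^\top\succeq\frac12vv^\top-rr^\top$,
$$
V_t\succeq V_0+\tfrac12\big(\tfrac n2\Gamma-\lambda I\big)-o(t)\,\Pi .
$$
Now use (A3). ∎

We record two consequences. For large $t$ and every $w$ in the range of $\Pi$,
$$
\|\Delta_t\Pi\|^2\le\frac{Q_t}{ct},\qquad w^\top V_t^{-1}w=\sup_{v\ne0}\frac{(v^\top w)^2}{v^\top V_tv}\le\frac{\|w\|^2}{ct}. \tag{5}
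$$

## 7 Conclusion

With lagged endogenous variables, least squares learning needs a safeguard even under arbitrarily weak feedback. The safeguard needs no knowledge of the equilibrium and acts only finitely often.

We have not settled the boundary case $\Lambda(C)=1/2$ with unit roots, nor whether plain least squares can explode under weak feedback in a univariate autoregression of higher order. Our results also leave out models with expectations of future outcomes, where the map from perceived to actual dynamics is nonlinear.

## Appendix A. The Energy Inequality

Fix $\nu\in(0,1-\Lambda(C))$, with $\nu<1/2$ in Scenario I and $\nu>1/2$ in Scenario II.

**Lemma 2.** *In Scenario II, $\mathcal E_t=O(L_t)$. In both scenarios, almost surely, for every $\theta>\max(0,1-\nu)$,*
$$
L_t\log t=O(t^\theta)\quad\Longrightarrow\quad\mathcal E_t=O(t^\theta).
$$

*Proof.* **Step 1 (One update).** Choose $\delta>0$ with $\nu+\delta<1-\Lambda(C)$. By Lyapunov's theorem, $\mathbb R^m$ has a basis in which $e^\top(I-C)e\ge(\nu+\delta)\|e\|^2$ for all $e$. We work in this basis. This changes neither $\omega_t$ nor $g_t$, and it changes $\mathcal E_t$ by a bounded factor.

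Let $u_t=y_t-y_t^e=\eta_t-(I-C)e_t$ and
$$
h_t=\omega_tx_t^\top V_t^{-1}x_t=\frac{\omega_t\ell_t}{1+\omega_t\ell_t}\le\kappa_t.
$$
Since $\det V_t/\det V_{t-1}=1+\omega_t\ell_t$, we have $\sum_{s\le t}h_s\le L_t$. Expanding the update gives
$$
\begin{aligned}
Q_t-Q_{t-1}&=a_t+2g_t\omega_te_t^\top u_t+g_t^2\omega_th_t\|u_t\|^2\\
&\le\big(1-2(\nu+\delta)g_t+2g_t^2\kappa_t\|I-C\|^2\big)a_t+2g_t\omega_te_t^\top\eta_t+2g_t^2h_t\|\eta_t\|^2 .
\end{aligned}
$$
As $g_t\kappa_t\to0$, the coefficient of $a_t$ is eventually at most $1-(2\nu+\delta)g_t$.

Let $\bar g_t=\kappa_t^{-1/2}$ in Scenario I and $\bar g_t=1$ in Scenario II. By (F1) and Young's inequality,
$$
2\sum_{s\le t}g_s\omega_se_s^\top\eta_s=O\Big(1+\big(\bar g_t\sum_{s\le t}g_sa_s\big)^{2/3}\Big)\le\delta\sum_{s\le t}g_sa_s+O(\bar g_t^2).
$$
Applying (F1) to $\|\eta_s\|^2-\mathbb E\|\eta_s\|^2$ gives $\sum_{s\le t}h_s\|\eta_s\|^2=O(L_t)$. Hence
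$$
Q_t\le\sum_{s\le t}(1-2\nu g_s)a_s+O(\bar g_t^2L_t).
$$
This proves the lemma in Scenario II.

In Scenario I, split $\sum_{s\le t}a_s=S_t+S_t'$, where $S_t$ collects the dates with $g_s=1$. At the other dates, $1-2\nu g_s\le-1$ once $s$ is large. Therefore
$$
Q_t+S_t'\le(1-2\nu)S_t+O(L_t\log t). \tag{6}
$$

**Step 2 (One block in Scenario I).** Let $n=j^2$. Since $V_t$ is increasing, the dates in $(j^2,(j+1)^2]$ with gain $1$ form an initial segment of that block. Let $X$, $E$ and $H$ be the matrices whose columns are $\sqrt{\omega_s}x_s$, $\sqrt{\omega_s}e_s$ and $\sqrt{\omega_s}\eta_s$ over this segment. The switching rule gives $XX^\top\preceq\gamma_jV_n$, so
$$
\|V_n^{-1/2}X\|\le\sqrt{\gamma_j},\qquad\|\Delta_nX\|_F\le\sqrt{\gamma_jQ_n}.
$$
Also $\|H\|_F^2=O(j\log j)$. For $s$ in the segment, (2) and (3) give
$$
(\Phi_s-\Phi_n)V_s=\sum_{n<r\le s}\omega_r(Ce_r+\eta_r-\Delta_nx_r)x_r^\top .
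$$
Using $V_s\succeq V_n$ twice,
$$
\|(\Phi_s-\Phi_n)V_n^{1/2}\|_F\le\|(\Phi_s-\Phi_n)V_sV_n^{-1/2}\|_F\le\sqrt{\gamma_j}\,B,
$$
where $B=\|C\|\|E\|_F+\|H\|_F+\sqrt{\gamma_jQ_n}$.

Now $e_s=\Delta_nx_s+(\Phi_{s-1}-\Phi_n)x_s$ and $\|V_n^{-1/2}X\|_F\le\sqrt{d\gamma_j}$. Thus $\|E\|_F\le\sqrt{\gamma_jQ_n}+\sqrt d\,\gamma_jB$. Since $\gamma_j\sim2/j$, for large $j$ this yields
$$
S_{(j+1)^2}-S_{j^2}=\|E\|_F^2\le(1+\nu)\frac2jQ_{j^2}+O\Big(\frac{\log j}j\Big).
$$

**Step 3 (Iteration).** Suppose $L_t\log t=O(t^\theta)$. By (6) and $(1+\nu)(1-2\nu)\le1-\nu$,
$$
S_{(j+1)^2}\le\Big(1+\frac{2(1-\nu)}j\Big)S_{j^2}+O(j^{2\theta-1}).
$$
Since $\theta>1-\nu$, it follows that $S_{j^2}=O(j^{2\theta})$. By monotonicity $S_t=O(t^\theta)$, and (6) completes the proof. ∎

## Appendix B. Crude Growth

**Proposition 3.** *In both scenarios, (4) holds with $\beta=\min(\nu/2,\,1/(5d))$.*

*Proof.* **Step 1 (Errors at capped dates).** Let $\delta_s=\operatorname{tr}(V_{s-1}^{-1}-V_s^{-1})\ge0$, so that $\sum_s\delta_s\le\operatorname{tr}V_0^{-1}$. At a capped date $\omega_s\ell_s=\kappa_s\le1$. Since $\ell_s\le\|x_s\|\,\|V_{s-1}^{-1}x_s\|$,
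$$
\delta_s=\frac{\omega_s\|V_{s-1}^{-1}x_s\|^2}{1+\kappa_s}\ge\frac{\kappa_s^2}{2\omega_s\|x_s\|^2}.
$$
Hence, at every date,
$$
\|e_s\|\le\sqrt{a_s}+b_s\|x_s\|,\qquad b_s=\sqrt{2a_s\delta_s}/\kappa_s .
$$
The cap gives $L_t\le1+t$, so $\mathcal E_t=O(t^{1.01})$ by Lemma 2. By the Cauchy–Schwarz inequality, $\sum_{s\le t}b_s=O(t^{0.51})$.

**Step 2 (The state).** For $\epsilon\in(0,1]$, define the norm $|x|_\epsilon=\sup_{k\ge0}(1+\epsilon)^{-k}\|F_\star^kx\|$. It satisfies
$$
|F_\star x|_\epsilon\le(1+\epsilon)|x|_\epsilon,\qquad\|x\|\le|x|_\epsilon\le c\,\epsilon^{-d}\|x\|,
$$
with $c$ independent of $\epsilon$. By (2), after enlarging $c$,
$$
|x_{s+1}|_\epsilon\le(1+\epsilon+c\,\epsilon^{-d}b_s)|x_s|_\epsilon+c\,\epsilon^{-d}\big(\sqrt{a_s}+\|\xi_s\|\big).
$$
Iterate up to date $t$ with $\epsilon=t^{-1/(4d)}$. The sum of the additive terms is polynomial in $t$, so
$$
\log\Big(1+\max_{s\le t}\|x_s\|\Big)=O\big(t^{1-1/(4d)}+t^{0.76}\big).
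$$
The same bound holds for $L_t$, and so $L_t\log t=O(t^{1-\beta})$. Lemma 2 then gives $\mathcal E_t=O(t^{1-\beta})$. Finally, each capped date $s\le t$ adds $\log(1+\kappa_s)\ge\kappa_t/2$ to $L_t$. Hence $N_t\le2L_t/\kappa_t=O(t^{1-\beta})$. ∎

## Appendix C. End of the Interventions

### C.1 The leverage cap

**Lemma 3.** *For every $n\ge1$, there is a real vector $q=(q_1,\dots,q_{dn})$ such that*
$$
F_\star^{dn}=\sum_{j=1}^{dn}q_jF_\star^{dn-j},\qquad\|q\|_1\le2^d,\qquad\|q\|_2\le2^dn^{-1/2}.
$$

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F_\star$, with multiplicity. Define $q$ by
$$
X^{dn}-\sum_jq_jX^{dn-j}=\prod_{i=1}^d\Big(X^n-\frac1n\sum_{j=1}^n\lambda_i^jX^{n-j}\Big).
$$
This polynomial is real, and its $i$-th factor vanishes at $\lambda_i$. It therefore annihilates $F_\star$ by the Cayley–Hamilton theorem.

Each sequence $(\lambda_i^j/n)_{1\le j\le n}$ has $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $n^{-1/2}$. By Young's inequality, so does any convolution of these sequences. The vector $q$ is a signed sum of $2^d-1$ such convolutions. ∎

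**Proposition 4.** *In both scenarios, almost surely, only finitely many dates are capped. Moreover $\ell_t=O(t^{-\beta'})$, where $\beta'=\beta/(2d+1)$.*

*Proof.* Let $n=\lfloor t^{\beta'}\rfloor$, and suppose that none of the dates $t-dn,\dots,t-1$ is capped. Write
$$
x_t=\sum_jq_jx_{t-j}+w.
$$
Expand every state in this identity from $x_{t-dn}$ using (2). By Lemma 3, the terms in $x_{t-dn}$ cancel. So $w$ lies in the range of $\Pi$, and
$$
\|w\|=O(n^d)\max_{t-dn\le s<t}\big(\|e_s\|+\|\xi_s\|\big)=O\big(n^dt^{(1-\beta)/2}\big).
$$
Here we used (4) and the fact that $\|e_s\|^2=a_s$ at uncapped dates.

Since $V_{t-1}\succeq\sum_{j=1}^{dn}x_{t-j}x_{t-j}^\top$, the vector $\sum_jq_jx_{t-j}$ has $V_{t-1}^{-1}$-norm at most $\|q\|_2$. Together with (5), this gives
$$
\ell_t=O\big(n^{-1}+n^{2d}t^{-\beta}\big)=O(t^{-\beta'}).
$$
For large $t$ this is below $\kappa_t$, so date $t$ is not capped either.

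The function $t-dt^{\beta'}$ is eventually increasing. By induction, if all dates in $[t-dt^{\beta'},t)$ are uncapped for one sufficiently large $t$, then so are all later dates. Such a $t$ exists: by (4), the interval $[T,2T]$ contains an uncapped run whose length is at least a constant times $T^\beta$, and $\beta>\beta'$. ∎

### C.2 Proof of Theorem 2

Part (i) is Proposition 4. It implies $\sum_{s\le t}\|e_s\|^2=O(1+\mathcal E_t)=O(t)$. By (2), $\|x_t\|=O(t^d)$, and so $L_t=O(\log t)$. Lemma 2 now gives $\mathcal E_t=O(\log t)$. This proves the bound on the sum in (iii), and the rate in (ii) follows from (5). Also $\|e_t\|^2\le Q_{t-1}\ell_t\to0$.

It remains to treat the intercept, if there is one. Its column $\iota_t$ in $\Delta_t$ equals $\Delta_tx_s-\Delta_t\Pi x_s$ for every $s$. Hence, for $n\le t$,
$$
\|\iota_t\|^2\sum_{s\le n}\omega_s\le2Q_t+2\|\Delta_t\Pi\|^2\sum_{s\le n}\|x_s\|^2 . \tag{7}
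$$
With $n=\lfloor t^{1/(2d+1)}\rfloor$, the right side is $O(\log t)$. Thus $\iota_t\to0$. ∎

### C.3 Proof of Theorem 1

**Step 1 (Convergence).** By Proposition 4 and (4), $\sum_{s\le t}\|e_s\|^2=O(t)$. Since $\rho_\star<1$, equation (2) gives $\sum_{s\le t}\|x_s\|^2=O(t)$. Part (ii) follows from (4), (5), and (7) with $n=t$.

**Step 2 (Comparison with the equilibrium path).** Let $x_1^\circ=x_1$ and $x_{t+1}^\circ=F_\star x_t^\circ+\xi_t$. Then $\|x_t^\circ\|^2=O(\log t)$. The difference $v_t=x_t-x_t^\circ$ lies in the range of $\Pi$ and satisfies
$$
v_{t+1}=F_\star v_t+GC\Delta_{t-1}(x_t^\circ+v_t).
$$
On this range, $F_\star$ is a strict contraction in a suitable norm. By Step 1, $\|v_t\|=O(t^{-\beta/2}\sqrt{\log t})$. Therefore
$$
x_tx_t^\top=x_t^\circ x_t^{\circ\top}+O(t^{-\beta/3}).
$$

**Step 3 (The gain switch).** The matrices $\mathbb E[x_t^\circ x_t^{\circ\top}]$ converge geometrically to a limit $M$, which is positive definite by (A3). Let $U_t$ be an entry of $x_t^\circ x_t^{\circ\top}$. With $\mathcal F_s$ trivial for $s\le0$,
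$$
U_t-\mathbb EU_t=\sum_{k\ge1}\big(\mathbb E[U_t|\mathcal F_{t-k}]-\mathbb E[U_t|\mathcal F_{t-k-1}]\big).
$$
For fixed $k$, the $k$-th terms form a martingale difference sequence in $t$. Their $L^8$ norms decay geometrically in $k$, uniformly in $t$, because $\xi_{t-k}$ enters $x_t^\circ$ only through $F_\star^{k-1}\xi_{t-k}$.

By Burkholder's inequality, the sum of $U_t-\mathbb EU_t$ over $(j^2,(j+1)^2]$ has $L^8$ norm $O(\sqrt j)$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely $O(j^{3/4})$. Combining this with Step 2 and Proposition 4, and then summing over blocks, we get
$$
V_{(j+1)^2}-V_{j^2}=2j\big(M+O(j^{-2\beta/3})\big),\qquad V_{j^2}=j^2\big(M+O(j^{-2\beta/3})\big).
$$
Since $j^{-2\beta/3}=o(\kappa_j)$, we have $V_{(j+1)^2}\preceq(1+\gamma_j)V_{j^2}$ for all large $j$. Thus $g_t=1$ eventually, which proves (i). ∎

## Appendix D. Proof of Theorem 3

When $y_t$ grows very fast, least squares fits the last two observations almost exactly. We first study the recursion obtained from an exact fit, and then show that RLS follows it.

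### D.1 The exact-fit recursion

Let $\tau=\operatorname{tr}C$ and $D=\det C$, and identify a scalar with the corresponding multiple of $I$. The real combinations of $1$ and $C$ form a commutative algebra $\mathcal A$, in which $C^2=\tau C-D$. Its conjugation is given by $\bar C=\tau-C$, and $R\bar R=\det R$. In the basis $(1,C)$, these operations depend polynomially on $(\tau,D)$. In particular they make sense at $\tau=D=0$, where $C^2=0$.

For $R,R'\in\mathcal A$ with $R$ non-scalar, define real numbers $p=p(R,R')$ and $q=q(R,R')$ by
$$
RR'=pR+q .
$$
The *exact-fit recursion* continues the pair $(R,R')$ with
$$
R''=\phi+C\big(p+qR'^{-1}\big). \tag{8}
$$

We give a pair the coordinates $(\varrho,z)$, where $z=(k,u,v)$, by writing
$$
(R,R')=\varrho\,(1-kC,\ CW),\qquad W=u+vC .
$$
Set $\epsilon=\phi/(D\varrho)$, so that $\phi/\varrho=\epsilon C\bar C$. After all terms are divided by $\varrho$, the next two terms of (8) are $R''$ and $CW''$, where
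$$
R''=\epsilon D+p(R,R')\,C+q(R,R')\,W^{-1},\qquad W''=\epsilon\bar C+p(R',R'')+q(R',R'')\,R''^{-1}.
$$
So two steps act on the coordinates as
$$
(\varrho,z)\mapsto\big(\varrho\,r(z,\epsilon),\ f(z,\epsilon)\big),
$$
with $r$ and $f$ rational in $(z,\epsilon,\tau,D)$. No inverse of $C$ appears in these formulas.

**Lemma 4.** *Let $|\tau|$ and $|D|$ be small enough. For small $|\epsilon|$, the map $f(\cdot,\epsilon)$ has a fixed point $z_*(\epsilon)$ near $z^0=(1,1,0)$ that is smooth in $\epsilon$. In a fixed norm $|\cdot|$, this map is $\frac12$-Lipschitz on a fixed ball around $z^0$ that contains $z_*(\epsilon)$ in its interior. The multiplier $K(\epsilon)=r(z_*(\epsilon),\epsilon)$ satisfies*
$$
K(0)=1,\qquad \tfrac12\le K'(0)\le2 .
$$
*Both values of $p$ along the cycle at $\epsilon=0$ are nonzero.*

*Proof.* **Step 1 (The case $\tau=D=0$).** Here $R'=uC$ and $RR'=uC$, so $(p,q)(R,R')=(-u/k,\,u/k)$. This gives
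$$
R''=k^{-1}\big(1-(u+v/u)C\big),\qquad(p,q)(R',R'')=(1/k,\,0).
$$
Hence
$$
r=1/k,\qquad f(z,\epsilon)=(u+v/u,\ 1,\ -\epsilon k).
$$
At $(z^0,0)$ no denominator vanishes, and $\partial_zf$ is nilpotent. Choose a norm in which $\partial_zf$ has norm at most $1/4$. The implicit function theorem and continuity give the Lipschitz bound and a locally unique fixed point, smooth in $(\epsilon,\tau,D)$.

At $\tau=D=0$, the fixed point has $k=1/(1+\epsilon)$, so $K(\epsilon)=1+\epsilon$. The bounds on $K'(0)$ follow by continuity.

**Step 2 (An exact cycle).** Consider the equation
$$
W=1+D\det(W)\,(1+\bar C\bar W)^{-1}.
$$
At $D=0$ it reads $W=1$. By the implicit function theorem, it has a solution near $1$ for all small $(\tau,D)$. Put $R'=CW$, $R=1+\overline{R'}$ and $\delta=\det R'$, so that $W=1+\delta R^{-1}$. Then
$$
RR'=R'+\delta=-R+(1+\operatorname{tr}R'+\delta).
$$
Thus $(p,q)(R,R')=(-1,\ 1+\operatorname{tr}R'+\delta)$ and $(p,q)(R',R)=(1,\delta)$. With $\epsilon=0$, we obtain
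$$
R''=W^{-1}(-R'+1+\operatorname{tr}R'+\delta)=W^{-1}(R+\delta)=R,\qquad W''=1+\delta R^{-1}=W .
$$
The pair is therefore periodic. Its coordinates tend to $(1,z^0)$ as $(\tau,D)\to0$. By homogeneity and local uniqueness, its $z$-coordinate is $z_*(0)$, and $K(0)=1$. ∎

### D.2 Least squares follows the recursion

Choose $\varepsilon_0$ so that Lemma 4 applies, and fix $C$ and $\phi$. Since $D\ne0$, the two elements of the pair with coordinates $(1,z_*(0))$ are invertible and non-scalar. Let $\mathcal K$ be a compact neighborhood of them that consists of such elements.

Choose a vector $\mathbf v$ with $\mathbf v$ and $C\mathbf v$ independent. Each $y_t$ is uniquely $Y_t\mathbf v$ with $Y_t\in\mathcal A$. Put $R_1=Y_1$ and $R_t=Y_tY_{t-1}^{-1}$ for $t\ge2$. Let $(\varrho_n,z_n)$ be the coordinates of $(R_{2n},R_{2n+1})$, and let $\epsilon_n=\phi/(D\varrho_n)$.

We will choose a constant $M$, and then a small $\bar\epsilon>0$. Let $\mathcal P_n$ be the property that the above quantities are defined up to index $n$, that $\|R_1^{-1}\|\le\epsilon_1$, and that
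$$
0<\epsilon_j\le\bar\epsilon,\quad|z_j-z_*(\epsilon_j)|\le M\epsilon_j^2\quad(j\le n),\qquad\tfrac14\le\frac1{\epsilon_{j+1}}-\frac1{\epsilon_j}\le3\quad(j<n).
$$
In Steps 1 and 2, implied constants are deterministic. They do not depend on $n$ or $M$, provided $\bar\epsilon$ is small enough given $M$. We assume $\mathcal P_n$, and that $\|\eta_t\|\le t$ for all $t\ge4$.

**Step 1 (The fit is almost exact).** By $\mathcal P_n$, we have $R_s\in\varrho_{\lfloor s/2\rfloor}\mathcal K$ for $2\le s\le2n+1$, and $\|R_s^{-1}\|\le1/2$ for $1\le s\le2n+1$. Let $t=2n+1$, $U=Y_{t-2}^{-1}$ and $\tilde y_s=Uy_s$. Then
$$
\tilde y_{t-2}=\mathbf v,\qquad\tilde y_{t-1}=R_{t-1}\mathbf v,\qquad\tilde y_t=R_tR_{t-1}\mathbf v=p\,\tilde y_{t-1}+q\,\tilde y_{t-2},
$$
where $(p,q)=(p,q)(R_{t-1},R_t)$. Since $\|R_{t-2}^{-1}\|=O(\epsilon_n)$,
$$
2^t\|U\|+\sum_{s=0}^{t-3}\|\tilde y_s\|=O(\epsilon_n).
$$

Let $\bar\Phi$ be the matrix that maps $\tilde y_{t-2}$ to $\tilde y_{t-1}$ and $\tilde y_{t-1}$ to $\tilde y_t$. Let $\tilde V=UV_tU^\top$. The vectors $\mathbf v$ and $R_{t-1}\mathbf v/\varrho_n$ form a uniformly well-conditioned basis. Hence $\|\bar\Phi\|=O(1/\epsilon_n)$ and $\|\tilde V^{-1}\|=O(1)$. By (3),
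$$
(U\Phi_tU^{-1}-\bar\Phi)\tilde V=(U\Phi_0-\bar\Phi U)V_0U^\top+\sum_{s=1}^{t-2}(\tilde y_s-\bar\Phi\tilde y_{s-1})\tilde y_{s-1}^\top .
$$
Each bracket on the right is $O(1)$, so
$$
U\Phi_tU^{-1}=\bar\Phi+O(\epsilon_n). \tag{9}
$$
The matrix $U$ commutes with $C$, and $\bar\Phi\tilde y_t=p\,\tilde y_t+q\,\tilde y_{t-1}$. Also $\|\tilde y_t\|=O(\epsilon_n^{-2})$ and $\|U\eta_{t+1}\|=O(1)$. Therefore
$$
\tilde y_{t+1}=\phi\,\tilde y_t+C(p\,\tilde y_t+q\,\tilde y_{t-1})+O(1/\epsilon_n).
$$
Multiplying by $(R_tR_{t-1})^{-1}=O(\epsilon_n^2)$ gives
$$
R_{t+1}=\phi+C(p+qR_t^{-1})+O(\epsilon_n).
$$
By continuity of (8) near the cycle, $R_{2n+2}\in\varrho_n\mathcal K$. The same argument thus applies at $t=2n+2$.

**Step 2 (Induction).** After division by $\varrho_n$, both errors in Step 1 are $O(\epsilon_n^2)$. As $C$ is fixed and invertible, the coordinates are smooth functions of the pair near the cycle. By Lemma 4,
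$$
z_{n+1}=f(z_n,\epsilon_n)+O(\epsilon_n^2),\qquad\frac{\varrho_{n+1}}{\varrho_n}=1+K'(0)\epsilon_n+O\big((1+M)\epsilon_n^2\big).
$$
For small $\bar\epsilon$, the second relation gives $1/\epsilon_{n+1}-1/\epsilon_n\in[\frac14,3]$. In particular, $0<\epsilon_n-\epsilon_{n+1}\le3\epsilon_n^2$. The first relation then gives
$$
|z_{n+1}-z_*(\epsilon_{n+1})|\le(M/2+M_0)\,\epsilon_n^2,
$$
with $M_0>0$ independent of $M$. Take $M=4M_0$. For small $\bar\epsilon$, the right side is at most $M\epsilon_{n+1}^2$. This proves $\mathcal P_{n+1}$.

**Step 3 (Positive probability).** The set of $(y_1,y_2,y_3)$ satisfying $\mathcal P_1$ has nonempty interior, and this triple has a positive density. The event $\{\|\eta_t\|\le t\text{ for all }t\ge4\}$ is independent of the triple and has positive probability.

On the intersection, every $\mathcal P_n$ holds, so $|\varrho_n|$ is of exact order $n$. Both $\|R_t\|/t$ and $t\|R_t^{-1}\|$ are then bounded, which gives $\log\|y_t\|=t\log t+O(t)$. Finally, $\operatorname{tr}\bar\Phi=p$, and $|p|$ is of exact order $|\varrho_n|$ by Lemma 4. By (9), $|\operatorname{tr}\Phi_t|$ is of exact order $t$. ∎

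## Appendix E. Proof of Theorem 4

**Step 1 (A linear recursion).** The regressors, and hence the weights, depend only on $\zeta$ and not on $C$. Theorem 2 applied with $C=0$ shows that only finitely many dates are capped. We condition on $\zeta$ from now on.

Index the coordinates by $0,\dots,d-1$. Let $D_t=\operatorname{diag}(t^j/j!)$, $J=\operatorname{diag}(j)$ and $H_{ij}=1/(i+j+1)$, and let $\mathbf 1$ be the vector of ones. The strong law and induction on $j$ give
$$
x_t=D_t(\mathbf 1+o(1)),\qquad V_t=tD_t(H+o(1))D_t .
$$
Take a nonzero $u\in\mathbb C^m$ with $u^\top C=\lambda u^\top$ and $\operatorname{Re}\lambda>1/2$. Put $\mu=1-\lambda\ne0$. Then $\theta_t=\Delta_t^\top u$ satisfies
$$
\theta_t=\theta_{t-1}+\omega_tV_t^{-1}x_t\big(u^\top\eta_t-\mu\,x_t^\top\theta_{t-1}\big). \tag{10}
$$
For $\psi_t=D_t\theta_t$, this becomes
$$
\psi_t=\Big(I+\frac{B_\mu+o(1)}t\Big)\psi_{t-1}+\frac{O(1)}t\,u^\top\eta_t,\qquad B_\mu=J-\mu H^{-1}\mathbf 1\mathbf 1^\top, \tag{11}
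$$
where the $o(1)$ and $O(1)$ terms depend only on $\zeta$.

**Step 2 (An unstable eigenvalue).** The identity $JH+HJ+H=\mathbf 1\mathbf 1^\top$ gives $B_1=-I-H^{-1}JH$. The characteristic polynomial of $B_\mu$ is affine in $\mu$, since the perturbation has rank one. It is therefore
$$
\chi(s)=\lambda\prod_{j=0}^{d-1}(s-j)+(1-\lambda)\prod_{j=0}^{d-1}(s+j+1).
$$
For $d=2$ this is $s^2+(3-4\lambda)s+2(1-\lambda)$, which has a root with positive real part when $3/4<\lambda<1$.

In general, $|\lambda/(\lambda-1)|>1$, so $\lambda/(\lambda-1)=e^{w_0}$ with $\operatorname{Re}w_0>0$. With $s=d^2/w$,
$$
\prod_{j=0}^{d-1}\frac{s+j+1}{s-j}=\prod_{j=0}^{d-1}\frac{1+(j+1)w/d^2}{1-jw/d^2}\longrightarrow e^w
$$
locally uniformly in $w$ as $d\to\infty$. By Hurwitz's theorem, $\chi$ has a root with positive real part for all large $d$.

**Step 3 ($\psi_t$ is unbounded).** Choose $\sigma>0$ below the real part of this root and different from the real parts of all roots. By (F3), there is a Hermitian $S$ with
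$$
(B_\mu-\sigma I)^*S+S(B_\mu-\sigma I)\succ0 .
$$
The form $\psi^*S\psi$ is positive on an eigenvector of that root. Beyond some date $t_0$, solutions of (11) without noise satisfy
$$
\psi_t^*S\psi_t\ge(1+2\sigma/t)\,\psi_{t-1}^*S\psi_{t-1}.
$$
So the values of $\theta_{t_0}$ whose noiseless continuation has bounded $\psi_t$ form a proper complex subspace $\mathcal V$. Enlarge $t_0$, if needed, so that $x_1,\dots,x_{t_0}$ span $\mathbb R^d$.

By (10), $\theta_{t_0}$ is affine in the inputs $u^\top\eta_s$, $s\le t_0$, with some coefficient vectors $c_s$. These vectors span $\mathbb C^d$. Indeed, start from $\theta_0=0$ and allow arbitrary complex inputs $\alpha_s$. The invertible substitution $\alpha_s'=\alpha_s+(1-\mu)x_s^\top\theta_{s-1}$ gives $\theta_{t_0}=V_{t_0}^{-1}\sum_{s\le t_0}\omega_sx_s\alpha_s'$, which can take any value.

Hence some $c_s$ lies outside $\mathcal V$. Given all the other shocks, at most one value of $u^\top\eta_s$ makes $\psi_t$ bounded. This variable has no atoms, so $\psi_t$ is almost surely unbounded.

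**Step 4 (Beliefs and forecast errors).** No eigenvector $\psi$ of $B_\mu$ has $\mathbf 1^\top\psi=0$. Otherwise it would be an eigenvector of $J$, hence a multiple of a basis vector.

No eigenvector has a zero coordinate of index $0$ either. Row $0$ of $B_\mu$ is a multiple of $\mathbf 1^\top$, and it is nonzero because $\chi(0)=\mu\,d!\ne0$. So a zero coordinate would force $\mathbf 1^\top\psi=0$.

Let $o_t$ denote either $\theta_{t-1,0}=\psi_{t-1,0}$ or $u^\top e_t=(\mathbf 1+o(1))^\top\psi_{t-1}$. By (F4), there is a vector $k$ such that (11) can be rewritten as
$$
\psi_t=\Big(I+\frac{B'+o(1)}t\Big)\psi_{t-1}+\frac{k\,o_t+O(\|\eta_t\|)}t,
$$
where all eigenvalues of $B'$ equal $-2$. In a suitable norm, for large $t$,
$$
t\,|\psi_t|\le(t-1)|\psi_{t-1}|+O\big(|o_t|+\|\eta_t\|\big).
$$
If $t^{-1}\sum_{s\le t}|o_s|$ were bounded, then $\psi_t$ would be bounded, contradicting Step 3. The two choices of $o_t$ give the two claims. ∎

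## Appendix F. Standard Tools

**(F1)** [LW82, Lemma 2]. Let $\varepsilon_s$ be real martingale differences with uniformly bounded conditional variances, and let $c_s$ be predictable. Then almost surely
$$
\sum_{s\le t}c_s\varepsilon_s=O\Big(1+\big(\sum_{s\le t}c_s^2\big)^{2/3}\Big).
$$

**(F2)** [APS11, Theorem 1]. Let $\varepsilon_i$ be real, conditionally centered and conditionally sub-Gaussian with variance proxy $\sigma^2$. Let $z_i$ be predictable vectors, and let $Z=\lambda I+\sum_{i\le n}z_iz_i^\top$ with $\lambda>0$. For $r>0$, with probability at least $1-e^{-r}$,
$$
\Big\|Z^{-1/2}\sum_{i\le n}z_i\varepsilon_i\Big\|^2\le\sigma^2\big(\log\det(Z/\lambda)+2r\big).
$$

**(F3)** [OS62]. If a complex matrix $B$ has no eigenvalue on the imaginary axis, then $B^*S+SB\succ0$ for some Hermitian $S$.

**(F4)** (Hautus test and pole placement). If no eigenvector of a complex matrix $B$ is annihilated by the row vector $c^\top$, then the eigenvalues of $B-kc^\top$ can be assigned arbitrarily by the choice of $k$.
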